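# Minimax Recalibration for Positive-Unlabeled Learning under Every Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

The calibration error of a classifier can be estimated from positive and unlabeled (PU) data at the same rate as by the supervised binning estimator. This suggests that calibration has no need for negative labels. We ask whether that remains true when errors are measured by other losses, such as the cross-entropy. For Lipschitz calibration curves, we determine the minimax regret of recalibration for every loss, up to constants that do not depend on the loss. The answer is a weighted modulus of smoothness of the Bayes risk, and one estimator attains it for all losses at once. Negative labels do not improve the rate for the squared or sigmoid loss. For the cross-entropy they improve it from $n^{-1/3}$ to $n^{-1/2}$, even when unlabeled data are unlimited. Matching $m$ labeled examples then takes of order $m^{3/2}$ positives, and no loss requires more. Up to logarithmic factors, the same gap holds for estimating the cross-entropy calibration error.

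## 1 Introduction

A classifier is calibrated when its confidence scores can be read as class probabilities. The usual measure of failure is the true calibration error (TCE), the mean absolute difference between the two. When the calibration curve is Lipschitz, binning estimates the TCE from $n$ labeled examples with error $\mathcal O(n^{-1/3})$ (Futami & Fujisawa, 2024). Binning also *recalibrates* the classifier, with squared-loss regret about $n^{-2/3}$ (Sun et al., 2023). The rates for learning a Lipschitz curve under the 0-1 loss and the cross-entropy are $n^{-1/3}$ (Yang, 1999) and $n^{-1/2}$ (Bilodeau et al., 2020).

In positive-unlabeled (PU) learning, no example is labeled negative. Existing theory finds that this costs little, since PU risk bounds have the same order as supervised ones (Niu et al., 2016; Coudray et al., 2023). Kiryo et al. (2026), the work closest to ours, extend this parity to calibration. They apply Bayes' rule within bins to obtain a reliability diagram and an estimator of the TCE, called PU-ECE, with error $\mathcal O(n^{-1/3})$. Futami & Ishida (2026) add post-processing methods and upper bounds for multicalibration. Yet Kiryo et al. also observe that the cross-entropy behaves much worse in PU learning than in supervised learning. This raises a question: **for which losses are PU data as good as labeled data for calibration?**

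We answer it with a single formula. Let $\Phi$ be the Bayes risk of the loss and let the calibration curve be $L$-Lipschitz. With $n_{\rm P}$ positives, $n_{\rm N}\le n_{\rm P}$ negatives and at least $n_{\rm P}$ unlabeled examples, the minimax regret has order

$$
\omega_l(n_{\rm P},n_{\rm N}):=\sup\Big\{\Delta(p,\delta):\ 0<\delta\le\min(p,1-p),\ \ \delta^3\Big(\frac{n_{\rm P}}{p}+\frac{n_{\rm N}}{1-p}\Big)\le L\Big\}, \tag{1}
$$

where $\Delta(p,\delta):=2\Phi(p)-\Phi(p-\delta)-\Phi(p+\delta)$. The loss may be unbounded, nonsmooth, asymmetric or improper. There are no logarithmic factors, and the estimator does not need to know the loss. To our knowledge, this characterization is new even in the supervised case.

The mechanism is simple. Where the class probability is near 1, labels are nearly noiseless. A PU method must instead count negatives by subtraction, and its noise does not vanish. The cross-entropy has unbounded curvature at exactly that point.

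Several ingredients have precedents. Expressing minimax rates by moduli goes back to Donoho & Liu (1991). Eq. (1) is a modulus of the kind studied by Ditzian & Totik (1987), which Jiao et al. (2017) used to analyze plug-in bias. We use the integral representation of Schervish (1989), and bandwidths that depend on the estimated value, as in Patschkowski & Rohde (2016). Serving many losses with one predictor is the aim of omniprediction (Gopalan et al., 2022). Loss-specific guarantees have recently been studied for online U-calibration (arXiv:2612.25866).

Section 2 sets up the problem. Section 3 gives the estimator and its upper bound, and Section 4 gives the lower bounds. Section 5 evaluates the formula for common losses. Proofs are in the appendices.

## 2 Problem Formulation

Fix a confidence score $f:\mathcal X\to[0,1]$. Write $T=f(X)$, let $\mu$ be the law of $T$, and let $\eta(t)=\mathbb E[Y\mid T=t]$ be the calibration curve of the label $Y\in\{0,1\}$. Thus $\mathrm{TCE}(f)=\mathbb E|\eta(T)-T|$. Unless stated otherwise, $C$ denotes a universal constant that may change between occurrences.

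### 2.1 Losses and Bayes Risks

A loss is a function $l:\mathcal Z\times\{0,1\}\to[0,\infty)$ on any set of actions $\mathcal Z$. Put

$$
l(z,p)=p\,l(z,1)+(1-p)\,l(z,0),\qquad \Phi(p)=\inf_z l(z,p).
$$

We require only that a minimizer $z_q$ of $l(\cdot,q)$ can be chosen measurably for $q\in(0,1)$. Proper losses have $z_q=q$. For the sigmoid loss, we allow the logits $\pm\infty$. The Bayes risk $\Phi$ is concave and upper semicontinuous, hence continuous on $[0,1]$.

### 2.2 Recalibration Regret

The regret of a map $G:[0,1]\to\mathcal Z$ is

$$
\mathrm{Reg}_l(G)=\mathbb E\big[l(G(T),\eta(T))-\Phi(\eta(T))\big].
$$

For a probability-valued map $g$, we write $\mathrm{Reg}_l(g)$ for the regret of $t\mapsto z_{g(t)}$. For a proper loss, this is the associated calibration error of $g\circ f$ plus the refinement lost by applying $g$.

### 2.3 Positive-Unlabeled Learning

We observe independent i.i.d. samples of sizes $n_{\rm P}$, $n_{\rm U}$ and $n_{\rm N}$ from $P(X\mid Y=1)$, $P(X)$ and $P(X\mid Y=0)$. The class prior $\pi_{\rm P}=P(Y=1)\in(0,1)$ is known.

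The *PU setting* is $n_{\rm N}=0$, and the *supervised setting* is $n_{\rm N}=n_{\rm P}$. In the latter, $n_{\rm P}$ unlabeled examples can be simulated at the cost of doubling the two labeled samples.

**Assumption 1.** *The sample sizes satisfy $0\le n_{\rm N}\le n_{\rm P}\le n_{\rm U}$ and $n_{\rm P}\ge 8L$.*

**Assumption 2.** *The curve $\eta:[0,1]\to[0,1]$ is $L$-Lipschitz for a known $L\ge16$.*

The number 16 leaves room for the lower-bound construction. We impose no condition on $\mu$.

Let $\mathcal R_l(n_{\rm P},n_{\rm N})$ be the infimum, over all possibly randomized procedures, of the largest expected regret among distributions with prior $\pi_{\rm P}$ that satisfy Assumption 2. We omit $n_{\rm U}$ from the notation because our bounds are uniform in it.

## 3 Multiscale Binning: A Recalibration Method for Every Loss

### 3.1 Proposed Estimator

For a bin $I$, let $N_{\rm P}$, $N_{\rm U}$ and $N_{\rm N}$ count the examples of each sample with score in $I$. We use two estimates of $\eta_I:=\mathbb E[Y\mid T\in I]$:

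$$
\hat y^{\rm P}_I=\frac{\pi_{\rm P}N_{\rm P}/n_{\rm P}}{(N_{\rm U}+1)/(n_{\rm U}+1)},\qquad
\hat y^{\rm N}_I=1-\frac{(1-\pi_{\rm P})N_{\rm N}/n_{\rm N}}{(N_{\rm U}+1)/(n_{\rm U}+1)} .
$$

The first is the reliability diagram of Kiryo et al. (2026) with one added to the unlabeled count.

The right bin width depends on the value being estimated. For $p\in(0,1)$, define the variance and the resolution by

$$
v(p)=\Big(\frac{n_{\rm P}}p+\frac{n_{\rm N}}{1-p}\Big)^{-1},\qquad \rho(p)=(Lv(p))^{1/3}.
$$

The set $\{p\in(0,1):\rho(p)\le\min(p,1-p)\}$ is an interval $[a,b]$ containing $1/2$ (Appendix A.2). Put $p_0=n_{\rm P}/(n_{\rm P}+n_{\rm N})$ and $s_k=L2^{-k}$.

To compute $g(t)$, set $q_0=1/2$ and repeat the following for $k=1,2,\dots$

1. If $s_k\le\rho(q_{k-1})$, return $g(t)=q_{k-1}$.
2. Let $I$ be the dyadic bin of width $2^{-k}$ that contains $t$. Take $\hat y=\hat y^{\rm N}_I$ if $q_{k-1}\ge p_0+5s_k$, and $\hat y=\hat y^{\rm P}_I$ otherwise.
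3. Let $q_k$ be the point of $[a,b]\cap[q_{k-1}-6s_k,\,q_{k-1}+6s_k]$ closest to $\hat y$.

The loop ends after $\mathcal O(\log n_{\rm P})$ rounds. In the PU setting $p_0=1$, so $\hat y^{\rm N}_I$ is never used.

### 3.2 Regret Analysis

**Theorem 1** (Upper bound for every loss). *Under Assumptions 1 and 2, the map $g$ satisfies, for every loss $l$,*

$$
\mathbb E\,\mathrm{Reg}_l(g)\le C\,\omega_l(n_{\rm P},n_{\rm N}).
$$

Appendix A.3 contains the proof. Its first step shows that an error of $x$ resolution units costs $\mathcal O((1+x)^2\omega_l)$ under any loss. Its second step charges each large error to the coarsest bin whose estimate was inaccurate.

Since $\mathrm{TCE}(g\circ f)\le\mathbb E_T|g(T)-\eta(T)|$, the squared-loss case also gives $\mathbb E\,\mathrm{TCE}(g\circ f)\le C(L/n_{\rm P})^{1/3}$.

For symmetric losses in the PU setting, one bin width suffices. The bin count has the order recommended for PU-ECE, but the output must be kept away from 0 and 1.

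**Corollary 1** (Clipped reliability diagram). *Under Assumptions 1 and 2, let $n_{\rm N}=0$ and $\Phi(p)=\Phi(1-p)$. Use $B=\lceil L^{2/3}n_{\rm P}^{1/3}\rceil$ bins of equal width, and clip $\hat y_I^{\rm P}$ to $[\rho_0,1-\rho_0]$, where $\rho_0=(L/(2n_{\rm P}))^{1/3}$. The expected regret is at most $C\,\omega_l(n_{\rm P},0)$.*

See Appendix A.4 for the proof.

## 4 Information-Theoretic Lower Bounds

### 4.1 Lower Bound for Recalibration

**Theorem 2** (Minimax regret). *Under Assumptions 1 and 2, every loss satisfies*

$$
\frac{\pi_{\rm P}(1-\pi_{\rm P})}{2048}\,\omega_l(n_{\rm P},n_{\rm N})\ \le\ \mathcal R_l(n_{\rm P},n_{\rm N})\ \le\ C\,\omega_l(n_{\rm P},n_{\rm N}).
$$

*The lower bound holds even if $\mu$ has a density and is known exactly.*

The proof, in Appendix B.2, uses Assouad's method (see Tsybakov, 2009) with perturbations that preserve both $\mu$ and $\pi_{\rm P}$. So for a fixed prior, neither knowledge of the loss nor unlimited unlabeled data can improve on $g$ by more than a constant factor.

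### 4.2 Lower Bound for Calibration Error Estimation

We now return to measuring calibration, the task of PU-ECE. The cross-entropy counterpart of the TCE is

$$
\mathrm{KCE}(f)=\mathbb E\big[\mathrm{KL}(\mathrm{Bern}(\eta(T))\,\|\,\mathrm{Bern}(T))\big].
$$

We restrict the scores to $[1/8,7/8]$, so that large losses of $f$ itself play no role.

**Theorem 3** (Estimation gap). *Consider distributions satisfying Assumption 2 with $T\in[1/8,7/8]$. Let $n_{\rm P}=n\le n_{\rm U}$, with $n$ sufficiently large. The following hold with constants depending only on $L$ and $\pi_{\rm P}$.*

1. *In the supervised setting, $\mathrm{KCE}(f)$ can be estimated with expected absolute error $\mathcal O(n^{-1/2})$.*
2. *In the PU setting, the minimax expected absolute error is $\mathcal O(n^{-1/3})$ and $\Omega(n^{-1/3}/\log^2 n)$. The lower bound holds even if $\mu$ is known.*

The proof is in Appendix B.3. The upper bounds measure the improvement due to $g$ on held-out data, following the variational approach of Berta et al. (2026). The lower bound uses moment matching (Lepski et al., 1999; Jiao et al., 2015; Wu & Yang, 2016).

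## 5 Comparison of Losses

Put $\kappa=\min\{(L/n_{\rm P})^{1/3},(L/n_{\rm N})^{1/2}\}$, with $L/0=\infty$.

**Corollary 2** (Rates). *For a fixed prior, $\mathcal R_l(n_{\rm P},n_{\rm N})$ has the following orders. The last two columns take $n_{\rm P}=n$ and $L$ fixed. Constants in the last row may depend on $\alpha\in[2/3,2)$.*

| Loss | Curvature $-\Phi''(p)$ | General rate | PU | Supervised |
|---|---|---|---|---|
| Squared | $2$ | $(L/n_{\rm P})^{2/3}$ | $n^{-2/3}$ | $n^{-2/3}$ |
| Sigmoid, hinge, 0-1 | atom at $1/2$ | $(L/n_{\rm P})^{1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| Poisson, $z-y\log z$ | $1/p$ | $(L/n_{\rm P})^{1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Cross-entropy | $1/(p(1-p))$ | $\kappa$ | $n^{-1/3}$ | $n^{-1/2}$ |
| Exponential | $\frac12(p(1-p))^{-3/2}$ | $\kappa^{1/2}$ | $n^{-1/6}$ | $n^{-1/4}$ |
| Beta family | $(p(1-p))^{-\alpha}$ | $\kappa^{2-\alpha}$ | $n^{-(2-\alpha)/3}$ | $n^{-(2-\alpha)/2}$ |

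The gap comes from curvature near $p=1$. The Poisson loss is unbounded and has no gap, whereas the beta losses with $2/3\le\alpha<1$ are bounded and have one. Under the cross-entropy, adding negatives improves the rate only once their number exceeds $L^{1/3}n_{\rm P}^{2/3}$.

**Corollary 3** (The value of negative labels). *If $m\ge8L$ and $n\ge(2m)^{3/2}L^{-1/2}$, then every loss satisfies*

$$
\mathcal R_l(n,0)\le \frac{C}{\pi_{\rm P}(1-\pi_{\rm P})}\,\mathcal R_l(m,m).
$$

*For the cross-entropy and a fixed prior, matching $\mathcal R_l(m,m)$ within a constant factor requires $n=\Omega(m^{3/2}L^{-1/2})$.*

Both corollaries are proved in Appendix C. The two losses compared by Kiryo et al. (2026) thus lie at opposite extremes. The sigmoid loss loses only a constant factor without negative labels, while the cross-entropy loses as much as any loss can. This is a statement about information, and we do not claim that it explains the training dynamics in their experiments.

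## 6 Conclusions

We determined the minimax regret of recalibration for every loss, from the PU setting through to the supervised one, and gave one estimator that attains it throughout. The parity between PU and labeled data found for PU-ECE fails under the cross-entropy, both for repairing miscalibration and for measuring it. Our results are theoretical and assume that $L$ and $\pi_{\rm P}$ are known. We have not determined the sharp dependence on $\pi_{\rm P}$ in Theorem 2 or the logarithmic factor in Theorem 3.

## A Proofs for Section 3

Write $\omega=\omega_l(n_{\rm P},n_{\rm N})$, $v_{\rm P}(p)=p/n_{\rm P}$ and $v_{\rm N}(p)=(1-p)/n_{\rm N}$. If $n_{\rm N}=0$, set $v_{\rm N}=\infty$.

### A.1 Error in One Bin

**Lemma 1.** *If $\mu(I)>0$, then $\mathbb E(\hat y^{\rm P}_I-\eta_I)^2\le 6v_{\rm P}(\eta_I)/\mu(I)$. If $n_{\rm N}>0$, the same holds with $\rm N$ in place of $\rm P$.*

*Proof.* Put $u=\mu(I)$ and $\lambda=(n_{\rm U}+1)u$. Then $\hat y_I^{\rm P}=AW$ for the independent variables

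$$
A=\frac{\pi_{\rm P}N_{\rm P}}{n_{\rm P}u},\qquad W=\frac{\lambda}{N_{\rm U}+1}.
$$

Bayes' rule gives $\mathbb EA=\eta_I$ and $\operatorname{Var}A\le\eta_I/(n_{\rm P}u)$.

Let $N'\sim\mathrm{Bin}(n_{\rm U}+2,u)$. Comparing binomial coefficients shows that, for every $\phi\ge0$,

$$
\mathbb E\frac{\phi(N_{\rm U}+2)}{(N_{\rm U}+1)^2}\le2\,\mathbb E\frac{\phi(N_{\rm U}+2)}{(N_{\rm U}+1)(N_{\rm U}+2)}\le\frac{2\,\mathbb E\phi(N')}{(n_{\rm U}+1)(n_{\rm U}+2)u^2}.
$$

Taking $\phi=1$ gives $\mathbb EW^2\le2$. For $\phi(x)=(x-1-\lambda)^2$ we have $\mathbb E\phi(N')\le(n_{\rm U}+2)u+1$, so $\mathbb E(W-1)^2\le2/\lambda+2/\lambda^2$. If $\lambda<1$, then $(W-1)^2\le1$. Thus $\mathbb E(W-1)^2\le4/\lambda$ in all cases, and

$$
\mathbb E(AW-\eta_I)^2=\operatorname{Var}(A)\,\mathbb EW^2+\eta_I^2\,\mathbb E(W-1)^2\le\frac{2\eta_I}{n_{\rm P}u}+\frac{4\eta_I^2}{n_{\rm U}u}.
$$

Now use $n_{\rm U}\ge n_{\rm P}$. Exchanging the classes proves the second claim. $\square$

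### A.2 From Estimation Error to Regret

The function $v$ is positive and concave. Indeed, it is linear if $n_{\rm N}=0$, and otherwise equals $\min_\beta\{\beta^2v_{\rm P}+(1-\beta)^2v_{\rm N}\}$. Hence $v(p)/p$ is nonincreasing and $v(p)/(1-p)$ is nondecreasing.

It follows that $\rho(p)/p$ decreases from $\infty$ and $\rho(p)/(1-p)$ increases to $\infty$. Assumption 1 gives $\rho(1/2)<1/2$. So $[a,b]$ is an interval containing $1/2$, with $\rho(a)=a$ and $\rho(b)=1-b$. Since $v(p)\ge\min(p,1-p)/(2n_{\rm P})$,

$$
\min_{[a,b]}\rho=\min(a,1-b)\ge\sqrt{L/(2n_{\rm P})}. \tag{2}
$$

This bounds the number of rounds in Section 3.1.

The two monotonicity properties also give $|v(p')-v(p)|\le v(p)|p'-p|/\min(p,1-p)$. Therefore

$$
|\rho(p')^3-\rho(p)^3|\le\rho(p)^2\,|p'-p|\qquad(p,p'\in[a,b]). \tag{3}
$$

Let $\Pi$ be the projection onto $[a,b]$. Put $r(p,q)=l(z_q,p)-\Phi(p)$, and write $\rho(J)=\max_J\rho$.

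**Lemma 2.** *Let $p\in[0,1]$, and let $J\subseteq[a,b]$ be a closed interval containing $q$ and $\Pi p$. Then*

$$
r(p,q)\le49\,\omega\,\big(1+|J|/\rho(J)\big)^2 .
$$

*Proof.* Let $w=-\Phi''$, a nonnegative measure on $(0,1)$. The affine function $l(z_q,\cdot)$ lies above $\Phi$ and touches it at $q$. Hence

$$
r(p,q)\le\int_{[p\wedge q,\,p\vee q]}|u-p|\,w(du),\qquad \Delta(c,\delta)=\int(\delta-|u-c|)_+\,w(du). \tag{4}
$$

For $c\in[a,b]$ we have $\Delta(c,\rho(c))\le\omega$. So the interval $D_c=[c-\rho(c)/2,\,c+\rho(c)/2]$ satisfies $w(D_c)\le2\omega/\rho(c)$.

Put $x=|J|/\rho(J)$. We claim that

$$
w(J)\le48\,\omega\max(1,x)/\rho(J). \tag{5}
$$

This is immediate if $J$ is a point. Otherwise, concavity places $\rho^3$ above the tent function that vanishes at the ends of $J$ and equals $\rho(J)^3$ at a maximizer. Since $\int_0^1s^{-2/3}ds=3$,

$$
\int_J\frac{w(D_c)}{\rho(c)}\,dc\le2\omega\int_J\rho(c)^{-2}dc\le\frac{6\,\omega x}{\rho(J)}.
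$$

For a lower bound on the same integral, fix $u\in J$. If $c\in J$ and $|c-u|\le\rho(u)/4$, Eq. (3) gives $\rho(u)/2\le\rho(c)\le2\rho(u)$, so $u\in D_c$. These points $c$ fill a length of at least $\min(\rho(u)/4,|J|)$. By Fubini's theorem, the integral is at least $\frac18\min(1,x)\,w(J)$. This proves Eq. (5).

If $p\in[a,b]$, Eq. (4) gives $r(p,q)\le|J|\,w(J)$.

If $p<a$, then $a\in J$. The part of the integral below $a$ is at most $\int_{(0,a)}u\,w(du)\le\Delta(a,a)\le\omega$. On $J$ we have $|u-p|\le|J|+a\le|J|+\rho(J)$. The case $p>b$ is symmetric.

In every case $r(p,q)\le\omega+(1+x)\rho(J)\,w(J)$, and Eq. (5) finishes the proof. $\square$

### A.3 Proof of Theorem 1

Write $\tilde\eta=\Pi\eta$, and consider only bins of positive mass. A bin $I$ of width $2^{-k}$ satisfies $|\eta_I-\eta(t)|\le s_k$ for every $t\in I$. Say that round $k$ *fails* if the estimate used there has $|\hat y-\eta_I|>s_k$.

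As long as no round has failed,

$$
|q_k-\tilde\eta(t)|\le2s_k. \tag{6}
$$

This holds for $k=0$. If it holds for $k-1$ and round $k$ does not fail, then $|\Pi\hat y-\tilde\eta(t)|\le2s_k$. Hence $|\Pi\hat y-q_{k-1}|\le6s_k$ and $q_k=\Pi\hat y$, which completes the induction.

**No failure.** If the loop returns in round $k$ without a failure, then $|g(t)-\tilde\eta(t)|\le4s_k\le4\rho(g(t))$. Lemma 2 gives $r(\eta(t),g(t))\le C\omega$.

**Cost of a first failure.** All points of a bin $I$ of width $2^{-k}$ share their first $k$ rounds. Let $F_I$ be the event that their first failure occurs in round $k$, and suppose $P(F_I)>0$. Define the deterministic quantities

$$
\bar p=\Pi\eta_I,\qquad J_I=\{u\in[a,b]:|u-\bar p|\le17s_k\},\qquad e_I=\rho(J_I).
$$

On $F_I$, Eq. (6) gives $|q_{k-1}-\bar p|\le5s_k$. All later moves total at most $\sum_{j\ge k}6s_j=12s_k$. So $J_I$ contains both $g(t)$ and $\tilde\eta(t)$ for all $t\in I$.

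The loop did not return in round $k$, so $\rho(q_{k-1})<s_k$. Eq. (3) with $p=q_{k-1}$ gives $e_I^3\le23s_k^3$, and thus $e_I\le3s_k$. Lemma 2 now yields

$$
r(\eta(t),g(t))\le C\omega\,s_k^2/e_I^2\qquad\text{on }F_I,\ \text{for all }t\in I. \tag{7}
$$

**Probability of a first failure.** Since $a\le1/2\le b$, we have $v_{\rm P}(\eta_I)\le2v_{\rm P}(\bar p)$ and $v_{\rm N}(\eta_I)\le2v_{\rm N}(\bar p)$. Also $v_{\rm P}\le2v$ on $(0,p_0]$ and $v_{\rm N}\le2v$ on $[p_0,1)$. On $F_I$ there are two cases.

- If $\hat y^{\rm N}_I$ is used, then $\bar p\ge p_0$, so $v_{\rm N}(\eta_I)\le4v(\bar p)$.
- If $\hat y^{\rm P}_I$ is used, then $\bar p<p_0+10s_k$. Since $p_0\ge1/2$, the point $u=\min(\bar p,p_0)$ lies in $J_I$ and satisfies $\bar p\le2u$. So $v_{\rm P}(\eta_I)\le8v(u)$.

Thus an estimate can be used on $F_I$ only if its variance function at $\eta_I$ is at most $8e_I^3/L$, which is a deterministic condition. Apply Lemma 1 and Markov's inequality to each of the at most two estimates that satisfy it. This gives

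$$
P(F_I)\le\frac{96\,e_I^3}{L\,\mu(I)\,s_k^2}. \tag{8}
$$

**Summation.** By Eqs. (7) and (8), and since $1/L=|I|/s_k$, the event $F_I$ contributes at most $C\omega|I|\,e_I/s_k$ to the expected regret.

Put $e(t)=\rho(\tilde\eta(t))$. For every $t\in I$ we have $e(t)\le e_I\le3s_k$. Eq. (3) with $p=\tilde\eta(t)$ gives $e_I^3\le e(t)^3+18s_ke(t)^2\le21s_ke(t)^2$. Summing over bins with $P(F_I)>0$,

$$
\sum_{k\ge1}\ \sum_{|I|=2^{-k}}|I|\frac{e_I}{s_k}\le3\int_0^1\sum_{k:\,s_k\ge e(t)/3}\Big(\frac{e(t)}{s_k}\Big)^{2/3}dt\le C,
$$

because the inner sum is geometric. Adding the contribution with no failure proves the theorem. $\square$

### A.4 Proof of Corollary 1

For $c\ge1/2$ we have $\rho(c)\ge\rho_0$. By symmetry, $\Delta(c,\rho_0)\le\omega$ for all $c\in[\rho_0,1-\rho_0]$. The proof of Lemma 2 therefore applies with $\rho\equiv\rho_0$ and $[a,b]=[\rho_0,1-\rho_0]$.

Clipping is a contraction, so the regret at $t\in I$ is at most $49\,\omega(1+|\hat y_I^{\rm P}-\eta(t)|/\rho_0)^2$. By Lemma 1,

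$$
\mathbb E\sum_I\int_I(\hat y^{\rm P}_I-\eta)^2d\mu\le\frac{2L^2}{B^2}+\frac{12B}{n_{\rm P}}\le C\rho_0^2.\qquad\square
$$

## B Proofs for Section 4

### B.1 A Family with Fixed Marginal and Prior

Take $X=T$, and fix $p\in(0,1)$ and $\delta\in(0,1/2]$. Put

$$
M=\Big\lfloor\frac L{32\delta}\Big\rfloor\ge\frac L{64\delta},\qquad \gamma=\frac{\pi_{\rm P}(1-\pi_{\rm P})}{512}.
$$

Inside $[1/8,7/8]$, place four blocks of length $1/8$ separated by gaps of length $1/16$.

- The first block has $\eta=0$ and mass $1-\pi_{\rm P}-\gamma(1-p)$.
- The last block has $\eta=1$ and mass $\pi_{\rm P}-\gamma p$.
- Each middle block is cut into $2M$ equal intervals. Every second interval is a *cell* of mass $\gamma/(2M)$.

Mass is uniform on each of these pieces. The $j$th cells of the two middle blocks form *pair $j$*, and $\eta$ equals $y_j$ on the first and $2p-y_j$ on the second. Interpolate $\eta$ linearly between the pieces and extend it by constants outside them.

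Suppose all these values lie in $[0,1]$ and $|y_i-y_j|\le2\delta$ for all $i,j$. Then $\eta$ has slope at most $\max(16,32\delta M)\le L$. The marginal $\mu$ does not depend on $(y_j)$, and the prior is exactly $\pi_{\rm P}$. In particular, the unlabeled sample carries no information about $(y_j)$.

### B.2 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, fix $(p,\delta)$ satisfying the constraints in Eq. (1), and let $y_j=p+\tau_j\delta$ with independent uniform signs $\tau_j$.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products, and total variation is at most $H$. Flipping one sign changes the law of a positive example by

$$
H^2=\frac{\gamma}{M\pi_{\rm P}}\big(\sqrt{p+\delta}-\sqrt{p-\delta}\big)^2\le\frac{2\gamma\delta^2}{M\pi_{\rm P}\,p}.
$$

For a negative example, replace $(\pi_{\rm P},p)$ by $(1-\pi_{\rm P},1-p)$. The laws of the full data therefore satisfy

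$$
H^2\le\frac{2\gamma\delta^2}{M\pi_{\rm P}(1-\pi_{\rm P})}\Big(\frac{n_{\rm P}}p+\frac{n_{\rm N}}{1-p}\Big)\le\frac{128\gamma}{\pi_{\rm P}(1-\pi_{\rm P})}=\frac14 .
$$

So the two laws overlap in mass at least $1/2$.

For any action $z$, the regrets at $p+\delta$ and $p-\delta$ sum to

$$
2l(z,p)-\Phi(p+\delta)-\Phi(p-\delta)\ge\Delta(p,\delta).
$$

Integrate this over the overlap and over pair $j$, which has mass $\gamma/M$. Averaged over the signs, the expected regret on that pair is at least $\gamma\Delta(p,\delta)/(4M)$. Sum over $j$ and take the supremum over $(p,\delta)$. $\square$

### B.3 Proof of Theorem 3

Here $l$ is the cross-entropy, $\Phi$ is the binary entropy, and constants may depend on $L$ and $\pi_{\rm P}$.

**Upper bounds.** Compute $g$ from half of each sample and put $Z(t,y)=l(t,y)-l(g(t),y)$. Given $g$,

$$
\mathbb EZ(T,Y)=\mathrm{KCE}(f)-\mathrm{Reg}_l(g).
$$

By Theorem 1 and Appendix C.1, the expected regret is $\mathcal O(n^{-1/3})$ in the PU setting and $\mathcal O(n^{-1/2})$ in the supervised setting. We estimate $\mathbb EZ$ from the remaining halves. Eq. (2) gives $g\in[1/n,1-1/n]$, so $|Z|=\mathcal O(\log n)$.

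In the PU setting, substitute sample means into

$$
\mathbb EZ=\pi_{\rm P}\,\mathbb E[Z(T,1)-Z(T,0)\mid Y=1]+\mathbb EZ(T,0).
$$

The result is unbiased with standard deviation $\mathcal O(n^{-1/2}\log n)$, which suffices.

In the supervised setting, weight the two class means by the class priors. The variance is $\mathcal O(\mathbb EZ^2/n)$. To bound it, we use the inequality

$$
u\log^2(1/q)\le6+2\log(1/q)\,\mathrm{KL}(\mathrm{Bern}(u)\,\|\,\mathrm{Bern}(q)).
$$

If $q\ge(u/e)^2$, the left side is at most $4u\log^2(e/u)\le6$. Otherwise $\mathrm{KL}\ge u\log(u/q)-u\ge\frac12u\log(1/q)$, and the inequality again holds.

Applying it to both labels gives $\mathbb E\,l(g(T),Y)^2\le12+4\,\mathrm{Reg}_l(g)\log n$. This has bounded expectation, and $l(T,Y)\le\log8$. The total error is therefore $\mathcal O(n^{-1/2})$.

**Lower bound.** We use the following known fact (see Jiao et al., 2015; Wu & Yang, 2016). There is $c_0>0$ such that, for every $K\ge1$, there are two probability measures $\nu_0,\nu_1$ on $[0,1]$ with the same first $K$ moments and

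$$
\Big|\int u\log u\,d(\nu_0-\nu_1)\Big|\ge c_0/K^2. \tag{9}
$$

This is the dual form of the statement that the best degree-$K$ uniform approximation of $u\log u$ on $[0,1]$ has error of order $K^{-2}$.

In Appendix B.1, take $\delta=n^{-1/3}$, $p=3/4$ and $y_j=1-\theta_j$. Under prior $i\in\{0,1\}$, let the variables $\theta_j/\delta$ be i.i.d. from $\nu_i$, with $K=2\lceil\log_2M\rceil+2$.

*The two priors give close data laws.* A positive example falls in pair $j$ with probability $3\gamma/(4M\pi_{\rm P})\le1/(16M)$, whatever $\theta$ is. Condition on which examples fall in each pair, and let $N_j$ be the count in pair $j$. The pairs are then independent.

Relative to $\theta_j=0$, one example in pair $j$ has likelihood ratio $1+\theta_j\xi$, where $\xi=-1$ on the first cell and $\xi=2$ on the second. Under $\theta_j=0$ we have $\mathbb E\xi=0$ and $\mathbb E\xi^2=2$. So the terms in the expansion of $\prod_s(1+\theta_j\xi_s)$ are orthogonal, and those of degree at most $K$ agree under the two priors. The two mixture likelihood ratios therefore have squared $L^2$ distance at most

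$$
\sum_{k>K}\binom{N_j}k(2\delta^2)^k .
$$

We have $\mathbb E\binom{N_j}k\le(n/(16M))^k$. Also $2\delta^2n/(16M)\le1/2$, because $M\ge1/(4\delta)$. Thus the sum has expectation at most $2^{-K}$. By the Cauchy–Schwarz inequality and subadditivity over pairs, the two data laws have total variation at most $M2^{-K/2}/2\le1/4$.

*The two priors separate the target.* We have $\mathrm{KCE}(f)=\mathbb E\,l(T,Y)-\mathbb E\,\Phi(\eta(T))$. The first term is affine in $\theta$, with coefficients $\mathcal O(1/M)$. The second equals

$$
\frac{\gamma}{2M}\sum_j\big[\Phi(1-\theta_j)+\Phi(\tfrac12+\theta_j)\big]=\frac{\gamma}{2M}\sum_j\big[-\theta_j\log\theta_j+\theta_j+\log2+\mathcal O(\delta^2)\big].
$$

The first moments agree, so Eq. (9) shows that the prior means of $\mathrm{KCE}(f)$ differ by

$$
\Gamma\ge\frac{\gamma c_0\delta}{2K^2}-\mathcal O(\delta^2)=\Omega\big(n^{-1/3}/\log^2n\big).
$$

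Under either prior, the standard deviation of $\mathrm{KCE}(f)$ is $\mathcal O(\delta\log(1/\delta)/\sqrt M)=o(\Gamma)$. For large $n$, it therefore lies within $\Gamma/4$ of its prior mean with probability at least $7/8$.

Thresholding any estimator halfway between the two means gives a test, whose two error probabilities sum to at least $3/4$. Under one of the priors, the estimator must then err by at least $\Gamma/4$ with probability at least $1/4$. Its worst-case expected error is at least $\Gamma/16$. $\square$

## C Proofs for Section 5

By Theorem 2, it suffices to evaluate $\omega_l$. Call $(p,\delta)$ *admissible* if it satisfies the constraints in Eq. (1).

### C.1 Proof of Corollary 2

**First two rows.** Every admissible step satisfies $\delta\le(L/n_{\rm P})^{1/3}$, and $\delta=(L/(4n_{\rm P}))^{1/3}$ is admissible at $p=1/2$. The squared loss has $\Delta=2\delta^2$. The sigmoid, hinge and 0-1 losses have $\Delta$ proportional to $(\delta-|p-1/2|)_+$. Both rates follow.

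**Poisson loss.** Eq. (4) gives $\delta^2/(2p)\le\Delta\le2\delta^2/p$. Multiplying the constraints $\delta\le p$ and $\delta^3\le Lp/n_{\rm P}$ gives $\delta^2/p\le\sqrt{L/n_{\rm P}}$. By Eq. (2), the choice $p=\delta=a$ attains this order.

**Last three rows.** Let $-\Phi''(c)=(c(1-c))^{-\alpha}$ and $u=\min(p,1-p)$. For $c=p+\delta x$ with $|x|\le1$, we have $u(1-|x|)/2\le c(1-c)\le2u$. Since $\alpha<2$, Eq. (4) gives $\Delta(p,\delta)\asymp\delta^2u^{-\alpha}$.

As $n_{\rm N}\le n_{\rm P}$, we have $v(1-u)\ge v(u)$, so we may take $p=1-u$. The largest admissible step there has order $\min\{u,d(u)\}$, where

$$
d(u)=\min\{(L/n_{\rm P})^{1/3},\,(Lu/n_{\rm N})^{1/3}\}.
$$

The functions $u$ and $d(u)$ cross at $u=\kappa\le1/2$. Below $\kappa$, the resulting value $u^{2-\alpha}$ is increasing. Above $\kappa$, the value $d(u)^2u^{-\alpha}$ is nonincreasing because $\alpha\ge2/3$. Hence $\omega_l\asymp\kappa^{2-\alpha}$. The cross-entropy and the exponential loss are the cases $\alpha=1$ and $\alpha=3/2$. $\square$

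### C.2 Proof of Corollary 3

If $(p,\delta)$ is admissible for the sample sizes $(n,0)$, then $\delta\le(L/n)^{1/3}\le\sqrt{L/(2m)}$. Since $\delta\le\min(p,1-p)\le2p(1-p)$,

$$
\delta^3\le\frac{L\delta}{2m}\le\frac{Lp(1-p)}m .
$$

So $(p,\delta)$ is admissible for $(m,m)$, and $\omega_l(n,0)\le\omega_l(m,m)$.

For the cross-entropy, these two moduli have orders $(L/n)^{1/3}$ and $(L/m)^{1/2}$. The first is at most a constant times the second only if $n=\Omega(m^{3/2}L^{-1/2})$. $\square$
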